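# What cross-validation selects for local-likelihood transformation kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local-likelihood transformation estimators of a density on $\mathbb R^+$ map the data to the real line and choose the smoothing parameter there by least-squares cross-validation. This paper determines what that rule selects, for the local log-quadratic estimator with Gaussian kernel and independent observations. With a nearest-neighbour bandwidth chosen from a grid, the rule satisfies an oracle inequality with leading constant one whenever the transformed density is smooth, positive and monotone in its tails. The integrated squared error is $n^{-1}$, up to logarithms, if that density is normal. For the other log-concave densities with exponential or Gaussian tails, and a suitably bounded fraction of neighbours, it is $n^{-2\theta/(1+2\theta)+o(1)}$ with an explicit $\theta\le1$. With a fixed bandwidth chosen from a short interval $(0,H]$, and a smooth non-normal density with regular tails, a single observation decides. The selected bandwidth is asymptotically the largest nearest-neighbour distance in the sample divided by $\sqrt{8\log n}$ if this ratio tends to zero, and the estimator is inconsistent otherwise. For four times continuously differentiable densities, restricting the criterion to a bounded interval restores the rate $n^{-8/9}$ on that interval.

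## 1 Introduction

A density $f_X$ supported on $\mathbb R^+$ can be estimated by first removing the boundary. Given a sample $X_1,\dots,X_n$ and a smooth bijection $T:\mathbb R^+\to\mathbb R$ with $T'>0$, one estimates the density $f$ of $Y=T(X)$ by some $\tilde f$ and sets
$$\tilde f_X(x)=\tilde f(T(x))\,T'(x).\tag{1.1}$$
Geenens and Wang (2016), following Geenens (2014), take for $\tilde f$ the local log-quadratic estimator of Loader (1996) and Hjort and Jones (1996). For $T$ they use the logarithm or the 'probex' map $\Phi^{-1}(1-e^{-x})$. They show that a suitable deterministic bandwidth gives a squared error of order $n^{-8/9}$ at a fixed point. In practice they choose the smoothing parameter by least-squares cross-validation (LSCV) in the transformed domain, preferably with a nearest-neighbour (NN) bandwidth. They close by observing that the four ingredients of the method work well together, although each has been criticised on its own.

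The ingredients do interact. The transformation turns the boundary into a tail, local likelihood extrapolates into that tail, and the criterion integrates over it. What, then, does cross-validation select, and how accurate is the resulting estimate?

Existing theory does not say. The optimality theorems for LSCV of Hall (1983), Stone (1984) and Marron (1987), and the non-asymptotic results of Celisse (2014) and Arlot and Lerasle (2016), concern estimators that are linear in the empirical distribution. Loader (1999) advocates cross-validation for local likelihood without a theorem of this kind. Later work on local likelihood treats pointwise behaviour (Strähl, Ziegel and Dümbgen, 2018) or entropy estimation with a fixed number of neighbours (Gao, Oh and Viswanath, 2016).

Three results are proved here, all for the Gaussian kernel. First, with an NN bandwidth chosen from a grid, LSCV is asymptotically optimal for this nonlinear estimator on the whole transformed line, provided $f$ is smooth and positive with monotone tails.

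Second, the optimum is set by the tails. Consider log-concave $f$ with exponential or Gaussian tails, and a suitably bounded fraction of neighbours. The rate is nearly parametric if $f$ is normal. Otherwise its exact exponent is found, and it never exceeds the histogram's $2/3$. That NN bandwidths cause bias in the tails is classical (Mack and Rosenblatt, 1979). Here this bias makes LSCV undersmooth in the centre of the distribution as well.

Third, with a fixed bandwidth and a smooth non-normal $f$ with regular tails, LSCV is governed by the most isolated observation, and convergence is at best logarithmic. A dependence on extreme spacings is well known for *likelihood* cross-validation (Schuster and Gregory, 1981; Hall, 1987; Broniatowski, Deheuvels and Devroye, 1989). For ordinary kernel estimators, freedom from it is one of the main arguments for LSCV (Hall, 1983).

Section 2 describes the estimator and the criterion. Section 3 proves the oracle inequality and derives a simple remedy. Sections 4 and 5 treat the two types of bandwidth for a generic $T$. Section 6 specialises to the log and probex transformations, and Section 7 concludes.

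## 2 The estimator and the criterion

Throughout, $T$ is non-random and the $Y_i=T(X_i)$ are independent with law $P$ and density $f$. Write $g=\log f$ and $L=\log n$. Positive constants $c,C$ may depend on $f$ and change from line to line, and $n$ is taken large. The following is always assumed.

**(A)** The density $f$ is positive and continuously differentiable on $\mathbb R$, and monotone on $(-\infty,-y_0]$ and on $[y_0,\infty)$ for some $y_0$.

In particular $f(y)\le C/(1+|y|)$.

### 2.1 Local log-quadratic estimator

Fix $y$ and $h$, and let $w(t)=\exp\{-(t-y)^2/(2h^2)\}$. For a probability measure $Q$, put $\omega=\int w\,dQ$. Let $m$ and $\sigma^2$ be the mean and variance of $w\,dQ/\omega$, and let $\tau^2=\sigma^2+(m-y)^2$. The local likelihood equations match three weighted moments, and their solution (Hjort and Jones, 1996) takes at $y$ the value
$$F_Q(y,h)=\frac{\omega}{\sigma}\,\phi\Big(\frac{y-m}{\sigma}\Big)=\frac{\omega}{\tau}\,\chi\Big(\frac{m-y}{\tau}\Big).\tag{2.1}$$
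Here $\chi(r)=(1-r^2)^{-1/2}\phi(r/\sqrt{1-r^2})$ for $|r|<1$ and $\chi(r)=0$ otherwise. The function $\chi$ is infinitely differentiable with compact support.

Let $P_n$ be the empirical measure, and $D_k(y)$ the distance from $y$ to its $k$th nearest observation. The fixed-bandwidth estimator is $F_{P_n}(y,h)$ and the NN estimator is $F_{P_n}(y,D_k(y))$. Neither is renormalised.

Put $\kappa(u)=(1,u,u^2)e^{-u^2/2}$ and $A_Q(y,h)=h^{-1}\int\kappa((t-y)/h)\,dQ(t)$. Then
$$F_Q=\Psi(A_Q),\qquad \Psi(A_0,A_1,A_2)=A_0^{3/2}A_2^{-1/2}\chi\big(A_1/\sqrt{A_0A_2}\big).$$
Differentiation gives $|\partial\Psi/\partial A_j|\le C(A_0/A_2)^{(j+1)/2}$. Hence
$$\Psi\text{ is Lipschitz on each convex cone }\Gamma_c=\{A_0>0,\ A_2\ge cA_0\}.\tag{2.2}$$
The condition $A_Q\in\Gamma_c$ means $\tau^2\ge ch^2$. It will be seen that an NN bandwidth enforces this condition, whereas a fixed bandwidth does not.

If $f$ is normal, then $F_P(\cdot,h)=f$ for every $h$. If $f\in C^4$, the known bias expansion (Loader, 1996; Geenens, 2014, Section 3.2) states that, locally uniformly in $y$ as $h\to0$,
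$$F_P(y,h)=f(y)-\tfrac18h^4b(y)+o(h^4),\qquad b=f\,(g''''+4g'g''').\tag{2.3}$$

### 2.2 Least-squares cross-validation

For an interval $J$ of positive length, write $\|\cdot\|_J$ for the norm of $L^2(J)$, and define
$$\mathrm{CV}_J=\int_J\tilde f^{\,2}-\frac2n\sum_{i=1}^n\mathbf 1_J(Y_i)\,\tilde f_{-i}(Y_i).\tag{2.4}$$
Here $\tilde f_{-i}$ is computed without $Y_i$, with the same $h$ or $k$. The criterion of Geenens and Wang (2016, Section 6) is the case $J=\mathbb R$, for which the subscript is dropped.

A *grid* is a non-random set $\mathcal K_n$ of $N=N_n$ integers in $[L^3,\bar\alpha n]$, where $\bar\alpha<1$ is fixed. It is *regular* if $N\le L^C$ and every point of $[L^3,\bar\alpha n]$ is within a factor 2 of an element of $\mathcal K_n$.

### 2.3 Basic bounds

Call $P_n$ and the $n$ leave-one-out empirical measures the *sample measures*. Apply Bernstein's inequality to the intervals whose endpoints are quantiles of $P$ of order $j/n$. This gives an event $\Omega_n$, of probability at least $1-n^{-2}$, on which
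$$|Q(I)-P(I)|\le C\big\{\sqrt{P(I)L/n}+L/n\big\}\tag{2.5}$$
for every interval $I$ and every sample measure $Q$. Let $f^*(y,h)=\sup_t w(t)f(t)$.

**Lemma 2.1.** *One has $F_P\le Cf^*$. On $\Omega_n$, for every sample measure $Q$ and all $y$ and $h$,*
$$F_Q\le Cf^*+\frac{CL}{n\tau}\,\mathbf 1\{\omega\le CL/n\}.\tag{2.6}$$
*If also $h\ge L/n$, then $|A_Q|+h|\partial_hA_Q|\le C$ and*
$$|A_Q-A_P|+h\,|\partial_h(A_Q-A_P)|\le C\sqrt{L/n}\,\min(h^{-1/2},h^{-1}).\tag{2.7}$$

*Proof.* By Markov's inequality, $I=[y-2\tau,y+2\tau]$ carries three quarters of the weight. The upper level sets of $w\mathbf 1_I$ are intervals, so (2.5) gives
$$\tfrac34\omega\le\int_Iw\,dQ\le2\int_Iw\,dP+CL/n\le8\tau f^*+CL/n.$$
For $Q=P$ the last term is absent. As $F_Q\le C\omega/\tau$, the first two claims follow.

For (2.7), integrate by parts on each side of $y$ and use (2.5) with $P(I)\le\min(C|I|,1)$. This applies to $h\partial_hA_Q$ too, which has the same form as $A_Q$ with kernel $-(u\kappa)'$. Finally, $A_P$ and $h\partial_hA_P$ are bounded because $f$ is. ∎

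## 3 Asymptotic optimality

In this section $\tilde f_k$ denotes either

* the NN estimator, with $J$ any interval, including $\mathbb R$; or
* the estimator with fixed bandwidth $h=k/n$, with $J$ bounded.

**Theorem 3.1.** *In either case, if $\hat k$ minimises $\mathrm{CV}_J$ over a grid, then*
$$\|\tilde f_{\hat k}-f\|_J\le\min_{k\in\mathcal K_n}\|\tilde f_k-f\|_J+O_P\Big(\frac{N+L}{\sqrt n}\Big).$$

The proof rests on three lemmas.

### 3.1 A leave-one-out inequality

The first lemma adapts the covariance argument of Rogers and Wagner (1978) and Devroye and Wagner (1979). A normalisation makes the bound proportional to the realised error. Write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $Pu=\int u\,dP$.

**Lemma 3.2.** *Let $u$ be a bounded function computed from the sample. Let $u_1,\dots,u_n$ be bounded functions, with $u_i$ computed by one symmetric rule from the sample without $Y_i$. If $\mathbb E\|u-u_i\|_P^2\le\gamma^2$ for all $i$, where $\gamma>0$, then*
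$$\Big|\frac1n\sum_iu_i(Y_i)-Pu\Big|\le\xi\,\big(n^{-1/2}\|u\|_P+\gamma\big),\qquad\text{with }\ \mathbb E\xi\le5.$$

*Proof.* Put $\bar u_i=u_i/(\|u_i\|_P+\gamma\sqrt n)$ and $\eta_i=\bar u_i(Y_i)-P\bar u_i$, so that $\mathbb E\eta_i^2\le1$. Obtain $u_1'$ and $\eta_1'$ by replacing $Y_2$ with an independent copy, and $\eta_2'$ by doing the same to $Y_1$. Integrating out $Y_1$ or $Y_2$ shows that $\eta_1'\eta_2$, $\eta_1\eta_2'$ and $\eta_1'\eta_2'$ have mean zero.

The normalising map is Lipschitz with constant $1/(\gamma\sqrt n)$, and $(u_1,u_1')$ has the law of $(u_1,u_2)$. Therefore
$$\mathbb E\eta_1\eta_2=\mathbb E(\eta_1-\eta_1')(\eta_2-\eta_2')\le\frac{\mathbb E\|u_1-u_2\|_P^2}{\gamma^2n}\le\frac4n.$$
So the average $\bar\eta$ has $\mathbb E\bar\eta^2\le5/n$. The quantity to be bounded is at most
$$(\|u\|_P+\gamma\sqrt n)\,|\bar\eta|+\frac1n\sum_i\|u_i-u\|_P\,(|\eta_i|+1),$$
and the last term has mean at most $2\gamma$. ∎

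### 3.2 Stability

**Lemma 3.3.** *On $\Omega_n$, for all $y$, all $k\in[L^3,\bar\alpha n]$ and all $h\in[D_k(y),D_{k+1}(y)]$, one has $h\ge ck/n$ and $A_Q(y,h)\in\Gamma_c$, where $Q$ is $P$ or any sample measure. The same holds for $h=k/n$ and $y$ in a bounded interval.*

*Consequently $\tilde f_k$ and all $\tilde f_{k,-i}$ are bounded on $J$ by a constant $M$ on $\Omega_n$, and*
$$\sup_{y\in J}\ \mathbb E\big\{\tilde f_k(y)\wedge M-\tilde f_{k,-i}(y)\wedge M\big\}^2\le\frac{C}{nk}.\tag{3.1}$$

*Proof.* Let $G(r)=P[y-r,y+r]$. Fix $\alpha'\in(\bar\alpha,1)$ and enlarge $y_0$ so that $P[-y_0,y_0]>\alpha'$. An interval of probability at most $\alpha'$ either has an endpoint in $[-y_0,y_0]$ or lies in one tail. In both cases the value of $f$ at one of its endpoints is at least $c$ times the maximum of $f$ on it. Hence $rG'(r)\ge cG(r)$, and
$$\log(r'/r)\le C\log\{G(r')/G(r)\}\qquad\text{if } r<r',\ G(r')\le\alpha'.\tag{3.2}$$

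By (2.5), $G(h)\sim k/n$ uniformly, so $h\ge ck/n$. By (3.2), $G(c'h)\le G(h)/2$ for a small constant $c'$. Each $Q$ therefore gives mass at most $k/n$ to $\{|t-y|\le c'h\}$, and mass at least $k/(3n)$ to $\{c'h<|t-y|\le h\}$, where $w\ge e^{-1/2}$. Thus $\tau^2\ge ch^2$. For $h=k/n$ and bounded $y$, the cone property follows from positivity of $f$ and (2.7). The bound $M$ follows from $\Psi\le CA_0$ on $\Gamma_c$.

Deleting $Y_i$ changes the measure. If $|Y_i-y|\le D_k$, it also moves the bandwidth to $D_{k+1}$. By (2.2) and Lemma 2.1, on $\Omega_n$,
$$|\tilde f_{k,-i}(y)-\tilde f_k(y)|\le C\Big\{\frac1n+\frac{|\kappa((Y_i-y)/D_k)|}{nD_k}+\mathbf 1\{|Y_i-y|\le D_k\}\log\frac{D_{k+1}}{D_k}\Big\}.$$
By (2.5) and (3.2), the average over $i$ of the square is at most
$$C\Big\{\frac1{n^2}+\frac1{n^2D_k}+\frac kn\log^2\frac{G(D_{k+1})}{G(D_k)}\Big\}.$$
The $G(D_j)$ are uniform order statistics, so $k\log\{G(D_{k+1})/G(D_k)\}$ is standard exponential. The complement of $\Omega_n$ contributes at most $M^2/n^2$. This proves (3.1). For a fixed bandwidth the logarithmic term is absent. ∎

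### 3.3 A lower bound on the error

**Lemma 3.4.** *Let $J_0$ be a compact interval of positive length. With probability tending to one, $\|\tilde f_k-f\|_{J_0}^2\ge c/k$ for all $k\in\mathcal K_n$ with $k\le n/(NL)$.*

*Proof.* Let $h_k(y)$ solve $G(h_k)=k/n$, or let $h_k=k/n$ in the fixed case. For $k\le n/L$ and $y\in J_0$ one has $h_k\asymp k/n$. Also $|\log(D_k/h_k)|\le C\sqrt{L/k}$ on $\Omega_n$, by (2.5) and (3.2). Moreover,
$$A_P=\sqrt{2\pi}\,f(y)(1,0,1)+O(h),\qquad h\partial_hA_P=O(h).$$
Expanding $\Psi$ about $A_P(y,h_k)$ and using (2.7) gives
$$\tilde f_k-f=b_k+\ell+O\big\{\sqrt{L/k}\,\big(k/n+\sqrt{L/k}\big)\big\}.\tag{3.3}$$
The remainder is uniformly $o(k^{-1/2})$, and $b_k=F_P(\cdot,h_k)-f$ is non-random. The linear term is $\ell=n^{-1}\sum_iZ_i$, where $Z_i(y)$ is the centred version of $h_k^{-1}K^*((Y_i-y)/h_k)$ and $K^*(u)=\frac12(3-u^2)\phi(u)$.

In $L^2(J_0)$ one has $\|Z_1\|^2\le Cn/k$ and $\mathbb E\|Z_1\|^2\ge cn/k$. Young's convolution inequality gives $\mathbb E\langle Z_1,e\rangle^2\le C$ for every unit vector $e$. Hence $\mathbb E\|\ell\|^2\asymp1/k$, $\mathbb E\langle\ell,e\rangle^2\le C/n$, and
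$$\operatorname{Var}\|\ell\|^2\le Cn^{-3}\,\mathbb E\|Z_1\|^4+Cn^{-2}\,\mathbb E\langle Z_1,Z_2\rangle^2\le C/(nk).$$
Take $e$ parallel to $b_k$. Then $\|b_k+\ell\|^2\ge\|\ell\|^2-\langle\ell,e\rangle^2$, which is at least $c/k$ except with probability $Ck/n$. These probabilities sum to at most $C/L$. ∎

### 3.4 Proof of Theorem 3.1 and a remedy

Apply Lemma 3.2 to $u=(\tilde f_k\wedge M-f)\mathbf 1_J$, with $\gamma^2=C/(nk)$. On $\Omega_n$ the truncation is inactive, and
$$\mathrm{CV}_J(k)-\|\tilde f_k-f\|_J^2=-2\Big\{\frac1n\sum_iu_i(Y_i)-Pu\Big\}+\text{a term free of }k.$$
Let $I_k=\|\tilde f_k-f\|_J^2+NL/n$. By Lemma 3.4, with probability tending to one, $1/k\le CI_k$ on the whole grid. On that event,
$$|\mathrm{CV}_J(k)-I_k-c_n|\le\delta_n\sqrt{I_k}\qquad(k\in\mathcal K_n),$$
where $c_n$ is free of $k$ and $\delta_n=Cn^{-1/2}\max_k\xi_k=O_P(N/\sqrt n)$. Thus $I_{\hat k}-I_k\le\delta_n(\sqrt{I_{\hat k}}+\sqrt{I_k})$, that is, $\sqrt{I_{\hat k}}\le\sqrt{I_k}+\delta_n$. The theorem follows. ∎

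**Corollary 3.5.** *Let $f\in C^4$, let $J$ be bounded and let the grid be regular. With either type of bandwidth, minimising $\mathrm{CV}_J$ gives*
$$\int_{T^{-1}(J)}(\tilde f_X-f_X)^2=O_P(n^{-8/9}).$$

*Proof.* For a grid point $k\asymp n^{8/9}$, (2.3) and (3.3) give $\|\tilde f_k-f\|_J^2=O_P(n^{-8/9})$. Apply Theorem 3.1 and note that $T'$ is bounded on $T^{-1}(J)$. ∎

Weighting or trimming a cross-validation criterion is an old device (Marron, 1987). The next two sections show that omitting it here changes the rate of convergence.

## 4 Nearest-Neighbour bandwidth

Let $J=\mathbb R$, and assume the following.

**(B)** The function $g$ is concave and $C^2$. Each of its tails is either *exponential*, meaning $|g'(y)|\to\lambda_\pm<\infty$ as $y\to\pm\infty$, or *Gaussian*, meaning $g''(y)\to-a_\pm\in(-\infty,0)$. In the Gaussian case put $\lambda_\pm=\infty$.

Let $v(s)$ be the variance of the density proportional to $e^{st}f(t)$. Define $\theta=\min(\theta_-,\theta_+)$, where
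$$\theta_\pm=1\ \text{ for an exponential tail},\qquad\theta_\pm=\Big\{a_\pm\sup_{\pm s\ge0}v(s)\Big\}^{-1}\ \text{ for a Gaussian tail}.$$
It is shown below that $0<\theta\le1$.

**Theorem 4.1.** *Assume (B), and let $\hat k$ minimise $\mathrm{CV}$ for the NN estimator over a regular grid.*

*(a) If $f$ is normal, then $\|\tilde f_{\hat k}-f\|^2=O_P\{(N+L)^2/n\}$.*

*(b) If $f$ is not normal and $\bar\alpha$ is small enough, then*
$$\hat k/n=n^{-1/(1+2\theta)+o_P(1)},\qquad\|\tilde f_{\hat k}-f\|^2=n^{-2\theta/(1+2\theta)+o_P(1)}.$$
*The second formula also holds for $\int_{x_1}^{x_2}(\tilde f_X-f_X)^2$, whenever $0<x_1<x_2<\infty$. Every $\bar\alpha<1$ is allowed, except possibly when $g(y)\sim-y^2/(2v(0))$ in both tails.*

### 4.1 Extrapolation into the tails

**Lemma 4.2.** *Under (B), $0<\theta_+\le1$, and as $y\to\infty$:*

*(i) $\sup_hF_P(y,h)\le f(y)^{\theta_+-o(1)}$;*

*(ii) if $y/h^2\to s_0\in[0,\lambda_+)$, then $\log F_P(y,h)\sim-y^2/(2v(s_0))$.*

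*The symmetric statements hold for the left tail.*

*Proof.* The density $\pi=wf/\omega$ is log-concave. For large $y$, its mode $t^*$ lies between the modes of $f$ and $y$. Put $s=(y-t^*)/h^2=-g'(t^*)$, so that
$$\pi(t)\propto f(t)\exp\{st-(t-t^*)^2/(2h^2)\}.$$
Three standard facts apply. A log-concave density satisfies $12^{-1/2}\le\sigma\max\pi\le1$ (Bobkov and Chistyakov, 2015). A unimodal one satisfies $|m-t^*|\le\sqrt3\,\sigma$ (Johnson and Rogers, 1951). Since $(\log\pi)''\le-h^{-2}$, also $\sigma\le h$ (Brascamp and Lieb, 1976). The first two turn (2.1) into
$$\log F_P=g(t^*)-\tfrac12s(y-t^*)-\tfrac12\Big\{\frac{y-t^*}{\sigma}+O(1)\Big\}^2+O(1).\tag{4.1}$$
Take any sequence of pairs $(y,h)$ with $y\to\infty$, and pass to a subsequence on which $s\to s_0\in[0,\lambda_+]$.

*Case $s_0<\lambda_+$.* Then $t^*$ is bounded and $h\to\infty$. Dominated convergence gives $\sigma^2\to v(s_0)$, so $\log F_P\sim-y^2/(2v(s_0))$. The hypothesis of (ii) forces this case, with the same $s_0$, because $s\le(y+C)/h^2$.

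*Case $s_0=\lambda_+<\infty$.* Since $\sigma\le h$, one has $(y-t^*)^2/\sigma^2\ge s(y-t^*)$. Thus (4.1) is at most $g(t^*)-\lambda_+(y-t^*)+o(y)=-\lambda_+y+o(y)$.

*Case $s_0=\infty$.* The tail is Gaussian, $t^*\to\infty$ and $s\sim a_+t^*$. In the variable $z=(t-t^*)(a_++h^{-2})^{1/2}$, the concave function $\log\{\pi(t)/\pi(t^*)\}$ converges locally uniformly to $-z^2/2$. Concavity supplies an exponential envelope, so $\sigma^{-2}\sim a_++h^{-2}$. Hence
$$\log F_P\sim-\tfrac12a_+\{t^{*2}+2t^*(y-t^*)+(y-t^*)^2\}=-\tfrac12a_+y^2.$$

The same rescaling, applied to $e^{st}f(t)$, shows that $v(s)\to1/a_+$ as $s\to\infty$. So $0<\theta_+\le1$, and the three cases together give (i). ∎

### 4.2 Proof of Theorem 4.1

Work on $\Omega_n$, and write $\alpha=k/n$ and $F^k(y)=F_P(y,D_k(y))$. By Lemma 3.3, (2.2) and (2.7),
$$|\tilde f_k-F^k|\le C\sqrt{L/n}\,\min(D_k^{-1/2},D_k^{-1}).\tag{4.2}$$
Here $D_k\ge c\alpha$ everywhere, and $D_k(y)\ge|y|/2$ for $|y|\ge CL$. Thus $\|\tilde f_k-F^k\|^2\le CL^2/k$. If $f$ is normal, then $F^k=f$, and Theorem 3.1 with $k\asymp n$ gives (a).

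*Upper bound.* Suppose $f(y)\ge\alpha L$. Then (B) gives $|g'(y+t)|\le C(\sqrt L+|t|)$ for all $t$. It follows that $D_k\le C\alpha/f(y)\le C/L$ and
$$|A_P(y,D_k)-\sqrt{2\pi}f(y)(1,0,1)|\le C\sqrt L\,D_kf(y)\le C\sqrt L\,\alpha.$$
So $|F^k-f|\le C\sqrt L\,\alpha$ on this set, which has length $O(L)$.

Elsewhere, use $F^k\le C_\varepsilon f^{\theta-\varepsilon}$, from Lemmas 2.1 and 4.2, together with $\int f^\varepsilon<\infty$. For every small $\varepsilon>0$ this yields
$$\|\tilde f_k-f\|^2\le C_\varepsilon L^2\big(k^{-1}+\alpha^{2\theta-3\varepsilon}\big).$$
Taking $k\asymp n^{2\theta/(1+2\theta)}$ in Theorem 3.1 gives
$$\|\tilde f_{\hat k}-f\|^2\le n^{-2\theta/(1+2\theta)+o_P(1)}.\tag{4.3}$$

*Lower bound.* By symmetry assume $\theta=\theta_+$. Given $\varepsilon>0$, choose $s_0\in(0,\lambda_+)$ as follows.

* For an exponential tail, take any $s_0$.
* For a Gaussian tail with $\theta<1$, require $1/(a_+v(s_0))<\min(1,\theta+\varepsilon)$.
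* For a Gaussian tail with $\theta=1$, require $v(s_0)<1/a_+$. This is possible, since otherwise the cumulant generating function would be quadratic on $\mathbb R^+$ and $f$ would be normal.

If $y\to\infty$ and $y/h^2\to s_0$, Lemma 4.2(ii) shows that $F_P/f$ tends to $\infty$ in the second case and to $0$ in the others. In all three, $|F_P-f|\ge f^{\theta+\varepsilon}$ eventually.

Let $q$ be the upper $\alpha$-quantile of $P$, and let $y\in q+\sqrt{q/s_0}+[0,1]$. The hazard rate is bounded below in the right tail, so $G(D_k)\sim\alpha$ implies $D_k(y)=y-q+O(1)$. As $\alpha\to0$, therefore, $y/D_k^2\to s_0$ and $\log f(y)\sim\log\alpha$. With (4.2), this gives
$$\|\tilde f_k-f\|\ge c_\varepsilon\alpha^{\theta+2\varepsilon}-C\sqrt{L/n}\tag{4.4}$$
for $\alpha$ below some $\alpha_0(\varepsilon)$. After decreasing $c_\varepsilon$, (4.4) holds for all $\alpha\le\alpha_0(1)$, a bound which does not depend on $\varepsilon$.

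Suppose now that $g(y)\not\sim-y^2/(2v(0))$ in one tail. For $\alpha_0(1)\le\alpha\le\bar\alpha$, one has $D_k(y)=|y|+O(1)$. Lemma 4.2(ii) with $s_0=0$ then gives $|F^k-f|\ge f/2$ on a fixed unit interval far out in that tail. So (4.4) extends to any $\bar\alpha<1$.

By (4.3) and (4.4), $\hat k\le n^{2\theta/(1+2\theta)+o_P(1)}$. Lemma 3.4 therefore applies to $\hat k$, and gives
$$c/\hat k\le\|\tilde f_{\hat k}-f\|_{J_0}^2\le\|\tilde f_{\hat k}-f\|^2.$$
With (4.3), all three quantities equal $n^{-2\theta/(1+2\theta)+o_P(1)}$. Finally, $T'$ is bounded above and below on $[x_1,x_2]$. ∎

## 5 Fixed bandwidth

Write $\tilde f_h=F_{P_n}(\cdot,h)$ and keep $J=\mathbb R$. Log-concavity is no longer needed. It is replaced by a condition of von Mises type.

**(C)** The function $g$ is $C^4$, with $|g^{(j)}|\le C(1+|g|)^C$ for $j\le4$, and $g''/g'^2\to0$ as $|y|\to\infty$.

Under (C), $|yg'(y)|\to\infty$, so $\int f^\varepsilon<\infty$ for every $\varepsilon>0$. Define
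$$d_i=\min_{j\ne i}|Y_i-Y_j|,\qquad\Delta_n=\max_id_i.$$

**Theorem 5.1.** *Assume (C) and that $f$ is not normal. Fix $H>0$ small enough, and let $\hat h$ minimise $\mathrm{CV}$ over $(0,H]$.*

*(a) If $\Delta_n=o_P(\sqrt L)$, then for every $y$,*
$$\hat h=\frac{\Delta_n}{\sqrt{8\log n}}\,\{1+o_P(1)\},\qquad\tilde f_{\hat h}(y)-f(y)=-\frac{\Delta_n^4}{512\log^2n}\,\{b(y)+o_P(1)\}.$$
*Moreover $b\not\equiv0$, and $\Delta_n\ge L^{-C}$ with probability tending to one.*

*(b) Otherwise, $\tilde f_{\hat h}(y)$ is inconsistent for every $y$ in some interval.*

The mechanism is a spike. At an isolated observation the local variance $\sigma^2$ is exponentially small, and (2.1) concentrates a mass of order $1/n$ on an interval of length $\sigma$. This resembles the instability of local polynomial regression in sparse designs (Seifert and Gasser, 1996).

### 5.1 The most isolated observation

Let $\nu$ be the number of observations within $2\Delta_n$ of the most isolated one. Let $\rho_n^\pm$ be the values of $1/|g'|$ at the upper and lower $1/n$-quantiles of $P$. With independent standard exponential variables $E_j$, put
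$$\Lambda=\max\Big\{E_1,\ \max_{j\ge2}\min\Big(\frac{E_j}j,\frac{E_{j+1}}{j+1}\Big)\Big\}.$$

**Lemma 5.2.** *Under (C), the largest $d_i$ in the upper half of the sample, divided by $\rho_n^+$, converges in law to $\Lambda$. The same holds for the lower half with $\rho_n^-$. Also $L^{-C}\le\rho_n^\pm\le n^{o(1)}$ and $\nu=O_P(1)$.*

*Proof.* Let $U(s)$ be the upper $e^{-s}$-quantile. Since $(f/g')'\sim f$, one has $U'(s)=e^{-s}/f(U(s))\sim1/|g'(U(s))|$. Hence $(\log U')'=-1-g'(U)U'\to0$. It follows that $\rho_n^+\sim U'(L)=n^{o(1)}$ and $|g(U(L))|\sim L$. Then (C) gives $\rho_n^+\ge L^{-C}$.

By Rényi's representation, the $j$th largest observation may be written $U(\Sigma_j)$, with $\Sigma_j=\sum_{i=j}^nE_i/i=\log(n/j)+O_P(1)$ uniformly in $j$. For fixed $j$, the $j$th spacing is therefore $\rho_n^+\{1+o_P(1)\}E_j/j$. Also $U'(s)\le CU'(L)e^{|s-L|/2}$ for $s\ge1/2$, so this spacing is at most $O_P(1)\rho_n^+E_j/\sqrt j$ uniformly in $j\le n/2+1$.

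As $E_j/\sqrt j\to0$ almost surely, the limit law follows, and the maximum is attained at a rank of order $O_P(1)$. As $\sum_jE_j/j=\infty$, only $O_P(1)$ observations lie within $O_P(\rho_n^+)$ of the largest one. ∎

**Lemma 5.3.** *For large $n$, every sample of distinct points and every $h$ with $\zeta:=\Delta_n^2/h^2\ge8L$,*
$$\int\tilde f_h^{\,2}\ge\frac{c\,e^{\zeta/4}}{n^2\Delta_n\sqrt\nu}.\tag{5.1}$$
*Under (A), $\sup_{h>0}n^{-1}\sum_i\tilde f_{h,-i}(Y_i)=O_P(L^2)$.*

*Proof.* Place the most isolated observation at $0$ and the others at $t_j$. Their weights relative to its own are $r_j(y)=\exp\{-(t_j^2-2t_jy)/(2h^2)\}$. Put $\sigma_0^2=\sum_jr_j(0)t_j^2$. Then
$$\Delta_n^2e^{-\zeta/2}\le\sigma_0^2\le n\Delta_n^2e^{-\zeta/2},$$
so $\zeta\sigma_0/\Delta_n\to0$ uniformly.

Let $|y|\le\sigma_0$. If $|t_j|\le2\Delta_n$, then $r_j(y)\sim r_j(0)$. The other points contribute at most $4n\Delta_n^2e^{-\zeta}=o(\sigma_0^2)$ to $\sum_jr_j(y)t_j^2$. Hence
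$$\sum_jr_j(y)t_j^2\sim\sigma_0^2\le2\nu\Delta_n^2e^{-\zeta/2}.$$
Since $|t_j|\ge\Delta_n$, it follows that $\sum_jr_j\to0$ and $\sum_jr_j|t_j|=o(\sigma_0)$. Thus $n\omega\to1$, $m=o(\sigma_0)$ and $\sigma\sim\sigma_0$. By (2.1), $\tilde f_h\ge c/(n\sigma_0)$ on $[-\sigma_0,\sigma_0]$, which gives (5.1).

For the second claim, (2.6) gives $\tilde f_{h,-i}(Y_i)\le C+CL/(nd_i)$ on $\Omega_n$, because $\tau\ge d_i$. Now $\Pr(nd_i\le t)\le Ct$. So all the $nd_i$ exceed $n^{-2}$ with probability tending to one, and $\mathbb E[(nd_i)^{-1}\mathbf 1\{nd_i>n^{-2}\}]\le CL$. ∎

### 5.2 Expansion of the criterion

**Lemma 5.4.** *Assume (C), and put $B=\int b^2/64$. There are $H_0>0$ and a non-random function $e(h)\to0$ as $h\to0$ with the following property. For any fixed $C_0,\varepsilon>0$, with probability tending to one, for all $h\in[L^{-C_0},H_0]$,*
$$-e(h)h^8-n^{-1/4}\le\mathrm{CV}(h)+\int f^2-Bh^8\le e(h)h^8+n^{-1/4}+n^{-2+\varepsilon}e^{\zeta/4}.$$

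*Proof.* For small $h$, the set $R=\{f\ge h^{10}\}$ is an interval of length at most $h^{-10}$. Work on $\Omega_n$.

*On $R$.* By (C), within distance $\sqrt h$ of $R$ the first four derivatives of $g$ are bounded by a power of $\log(1/h)$. So $f$ changes there by a factor $1+o(1)$ over distances $\sqrt h$. Beyond that distance the weight is at most $e^{-1/(2h)}$, which is negligible against any power of $h$.

Hence $A_P/f(y)\to\sqrt{2\pi}(1,0,1)$ uniformly on $R$. Expand $f$ to third order inside $A_P$, and then expand $\Psi$. The terms in $h$, $h^2$ and $h^3$ vanish by (2.3), leaving
$$|F_P-f|\le Ch^4(1+|g|)^Cf\qquad\text{on }R.$$
Dominated convergence gives $\int_R(F_P-f)^2=\{B+o(1)\}h^8$.

By (2.2) and (2.7), $|F_Q-F_P|\le C\sqrt{L/(nh)}$ on $R$ for every sample measure. Also $F_P$ is bounded and $C/h$-Lipschitz on $R$, so (2.5) and integration by parts give $|(P_n-P)(F_P\mathbf 1_R)|\le L^C/\sqrt n$. The part of the criterion coming from $R$ is therefore
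$$\int_R(F_P-f)^2-\int_Rf^2+O(n^{-1/3}).$$

*Off $R$.* Here $f\le f^*\le C\min\{h^{10},(1+|y|)^{-1}\}$. So $\int_{R^c}f^2$ and the contributions of the first term in (2.6) are $O(h^{10})$.

The second term of (2.6) vanishes outside $S=\{y:P[y-h,y+h]\le CL/n\}$. Assume $\varepsilon<1/2$ and put $\delta=\varepsilon/9$. By (C), every point within $n^{-1/2}$ of $S$ belongs to $V=\{f\le n^{-1+\delta}\}$, and $f\le2n^{-1+\delta}$ within $n^{-4\delta}$ of $V$. Since $\int f^\delta<\infty$, one has $P(V)\le Cn^{-1+2\delta}$. First moments now show that, with probability tending to one, $V$ contains at most $n^{3\delta}$ observations, each with $d_i\ge n^{-4\delta}$. The second term of (2.6) thus contributes $O(Ln^{-2+7\delta})$ to the leave-one-out average.

It remains to bound $CL^2n^{-2}\int\tau^{-2}$ over the set where $n\omega\le CL$. Since $\tau\ge D_1(y)$, the points with $D_1(y)>n^{-1/2}$ contribute $O(L^2n^{-1/2})$.

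At any other point, the nearest observation $Y_i$ lies in $V$. The nearest neighbour of $Y_i$ is then at a distance from $y$ between $n^{-4\delta}/2$ and $\Delta_n+n^{-1/2}$. Its weight is at least $ce^{-\zeta/2}$, because $\Delta_n=n^{o_P(1)}$. As the total weight $n\omega$ is at most $CL$,
$$\tau\ge\tau_0:=n^{-5\delta}e^{-\zeta/4}.$$
Each such $Y_i$ contributes at most $\int\min(\tau_0^{-2},|y-Y_i|^{-2})\,dy=4/\tau_0$ to the integral. The total is at most $CL^2n^{-2+8\delta}e^{\zeta/4}$. It enters only the upper bound, since $\int_{R^c}\tilde f_h^{\,2}\ge0$. ∎

### 5.3 Proof of Theorem 5.1

First, $B>0$. If $b\equiv0$, then $(f^4g''')'=0$, so $g'''$ is a constant multiple of $f^{-4}$. Were the constant non-zero, $g'''$ would have one sign and be bounded away from zero. Then $g$ would tend to $+\infty$ at one end of the line, which is impossible. So $g'''\equiv0$ and $f$ is normal, contrary to assumption.

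Choose $H\le H_0$ so that, for all $h\le H$, one has $e(h)\le B/2$ and $|F_P(\cdot,h)-f|\ge ch^4$ on a fixed interval. This is possible by (2.3). Put
$$h_*=\min\{H,\Delta_n/\sqrt{8L}\},\qquad\zeta_*=\Delta_n^2/h_*^2\ge8L,\qquad W=n^{-2}e^{\zeta_*/4}\ge1.$$
By Lemma 5.2, $h_*\ge L^{-C_0}$ for some $C_0$. This and the following statements hold with probability tending to one, for each small $\varepsilon>0$.

If $h\le(1-\varepsilon)h_*$, then $\zeta\ge\zeta_*+16\varepsilon L$. Lemmas 5.2 and 5.3 give $\mathrm{CV}(h)\ge n^{3\varepsilon}W-L^3$, whereas Lemma 5.4 gives $\mathrm{CV}(h_*)\le C+n^\varepsilon W$. Hence
$$\hat h\ge(1-\varepsilon)h_*.\tag{5.2}$$

Suppose $\Delta_n=o_P(\sqrt L)$, so that $h_*=\Delta_n/\sqrt{8L}\to0$. At $h_1=(1+\varepsilon)h_*$, the last term in Lemma 5.4 equals
$$n^{-2+\varepsilon+2/(1+\varepsilon)^2}\le n^{-\varepsilon}=o(h_1^8).$$
Thus $\mathrm{CV}(h_1)+\int f^2\sim Bh_1^8$. On $[(1+\varepsilon)h_1,H]$, the same lemma gives $\mathrm{CV}(h)+\int f^2\ge(1+\varepsilon)Bh_1^8$. So $\hat h\le(1+\varepsilon)^2h_*$, which proves the formula for $\hat h$.

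In both parts of the theorem, (5.2) and (2.7) give $\tilde f_{\hat h}(y)=F_P(y,\hat h)+O_P(n^{-1/3})$. Part (a) now follows from (2.3). In part (b), (5.2) shows that along a subsequence $\hat h$ exceeds a positive constant with probability bounded away from zero. The choice of $H$ then gives inconsistency. ∎

Enlarging the search range does not help with heavy tails. At $h=\infty$, the estimator is the normal density with the sample mean and variance.

**Corollary 5.5.** *Under (A) alone, if $\Delta_n/\sqrt L\to\infty$ in probability, then the minimiser of $\mathrm{CV}$ over $(0,\infty]$ tends to infinity in probability.*

*Proof.* For every fixed $H$, Lemma 5.3 with $\nu\le n$ gives $\inf_{h\le H}\mathrm{CV}(h)\to\infty$ in probability. On the other hand, $\mathrm{CV}(\infty)\le\int\tilde f_\infty^{\,2}=O_P(1)$. ∎

## 6 The log and probex transformations

### 6.1 Log-transformation

The generalised $F$ family, from which Geenens and Wang draw their test densities, consists of the densities proportional to $x^{ap-1}\{1+(x/x_0)^a\}^{-p-q}$ and their limits. For finite parameters, the log-transformation gives a concave $g$ with two exponential tails. So $\theta=1$, and for any $\bar\alpha<1$, Theorem 4.1 gives
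$$\hat k/n=n^{-1/3+o_P(1)},\qquad\int_{x_1}^{x_2}(\tilde f_X-f_X)^2=n^{-2/3+o_P(1)}.$$

For standard exponential data, $g(y)=y-e^y$ satisfies (C), with $\rho_n^-\to1$ and $\rho_n^+\to0$. With a fixed bandwidth, Theorem 5.1 and Lemma 5.2 give
$$\sqrt{8\log n}\;\hat h\ \xrightarrow{\mathcal L}\ \Lambda,\qquad(\log n)^2\{\tilde f_X(x)-f_X(x)\}\ \xrightarrow{\mathcal L}\ \frac{\Lambda^4}{512}\,x(5-4x)e^{-x}.$$
The leading error at every $x$ is thus decided by the few observations closest to the boundary.

### 6.2 Probex transformation

Here $x(y)=T^{-1}(y)=-\log\{1-\Phi(y)\}$. One has $0<x''<1$ (Sampford, 1953), with limits $0$ at $-\infty$ and $1$ at $+\infty$. Since $(\log x')''=x''-1<0$, both $x'$ and its integral $x$ are log-concave. For Gamma data with shape $p\ge1$ and rate $r$,
$$-g''=1+(r-1)x''-(p-1)(\log x)''.$$
So (B) holds with $a_-=p$ and $a_+=r$.

For standard exponential data $f$ is normal, and the cross-validated NN estimator has a parametric rate up to logarithms. This makes precise the suggestion of Geenens and Wang that the procedure detects exponentiality. For exponential data of any other rate, $-g''<\max(1,r)$ everywhere. The Cramér–Rao inequality then gives $v(0)>1/\max(1,r)$. Hence $\theta<1$, and convergence is polynomially slower than $n^{-2/3}$.

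For Weibull data of shape $\beta\ne1$, (C) holds with $\rho_n^-\asymp L^{-1/2}$ and $\rho_n^+\asymp L^{1/(2\beta)-1}$. The fixed-bandwidth estimator of Theorem 5.1 is therefore pointwise consistent if and only if $\beta>1/3$.

For $\beta<1/3$, Corollary 5.5 applies, and the unrestricted rule sends the bandwidth to infinity. A large cross-validated fixed bandwidth is thus not, by itself, evidence that the data are close to exponential.

## 7 Concluding remarks

The NN bandwidth has a role beyond stabilising the variance at the boundary. It keeps the local moments in a cone on which the log-quadratic fit is Lipschitz. This rules out spikes and yields the oracle inequality.

With either type of bandwidth, however, a criterion integrated over the whole transformed line responds mainly to the tails. For the non-normal densities of Theorems 4.1 and 5.1, the rate $n^{-8/9}$ is lost even far from the boundary. Corollary 3.5 recovers it on any prescribed compact range, and requires only a change in the limits of (2.4).

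The results concern the Gaussian kernel, a non-random transformation and the exact criterion. Compactly supported kernels and a preliminary rescaling by the sample mean are not covered. A numerical integration routine may also miss the spike of Section 5, whose width is $n^{-2+o(1)}$ at the selected bandwidth, and would then minimise a different criterion. Being asymptotic, the results do not contradict the good performance reported by Geenens and Wang for moderate samples.
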